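\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fa}{f_{\mathrm{ar}}}
\newcommand{\fg}{f_{\mathrm{geo}}}
\newcommand{\law}{\overset{Law}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\textbf{Efficient estimation for the non-ergodic Ornstein-Uhlenbeck process with periodic mean and unknown Gaussian noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
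\end{center}

\begin{abstract}
Let $X$ solve $dX_t=(L(t)+\alpha X_t)dt+dG_t$, where $\alpha>0$ and $L=\sum_{i=1}^p\mu_i\phi_i$ is periodic, and let $X$ be observed on $[0,n]$. When $G$ is a fractional Brownian motion with $H\geq\frac12$, Belfadli, Es-Sebaiy and Farah proved that the least squares estimator of $(\mu,\alpha)$ is strongly consistent, with rates $n^{1-H}$ and $e^{\alpha n}$. We let $G$ range over a nonparametric class of Gaussian processes with stationary increments, which contains fractional Brownian motion for every $0<H<1$. We obtain a nondegenerate joint limit law for least squares, and we construct a better estimator that also uses no information on the law of $G$. It is strongly consistent, yields asymptotically exact confidence regions, and attains the local asymptotic minimax bound of the model in which the law of $G$ is known. For $H>\frac12$ it improves the rate $n^{1-H}$ to $\sqrt n$, unless the constant function lies in the span of the $\phi_i$ or is orthogonal to it. Its limiting error for $\alpha$ is strictly smaller for every noise other than a multiple of Brownian motion.
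\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 60G15; 60G22; 62F12; 62G20; 62M09.

\section{Introduction}

Ornstein-Uhlenbeck models with a seasonal drift and correlated noise are usually fitted by least squares. In the explosive regime this method has a clear advantage over maximum likelihood: it can be computed without knowing the covariance of the noise. One may ask how much accuracy is lost, and whether the loss is the price of not knowing the noise. We show that the loss can be a power of the observation time, and that it can be avoided entirely.

We observe on $[0,n]$ the solution of
\begin{equation}\label{model}
X_0=x_0,\qquad dX_t=(L(t)+\alpha X_t)dt+dG_t,\qquad L=\mu^\top\phi .
\end{equation}
The components of $\phi=(\phi_1,\ldots,\phi_p)^\top$ are known, $1$-periodic and orthonormal in $L^2([0,1])$, and $\theta=(\mu,\alpha)\in\R^p\times(0,\infty)$ is unknown. The noise $G$ is a continuous centered Gaussian process with $G_0=0$, stationary increments and spectral density $f$. This means that $G(g):=\int g\,dG$ has variance $\|g\|_f^2$, where
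\[
\|g\|_w^2:=\frac1{2\pi}\int_\R|\F g(\lambda)|^2w(\lambda)d\lambda,\qquad \F g(\lambda):=\int_\R e^{-i\lambda t}g(t)dt .
\]
Fractional Brownian motion (fBm) corresponds to $f_H(\lambda):=\Gamma(2H+1)\sin(\pi H)|\lambda|^{1-2H}$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] The function $f$ is even, continuous and positive on $\R\setminus\{0\}$. For some $H,h\in(0,1)$ and $\sigma>0$, we have $f(\lambda)\sim\sigma^2f_H(\lambda)$ as $\lambda\to0$ and $f(\lambda)\asymp|\lambda|^{1-2h}$ as $|\lambda|\to\infty$.
\end{itemize}
It covers every fBm and every finite sum of independent fBms. None of $f,H,h,\sigma$ is assumed known.

The closest earlier results are as follows.
\begin{itemize}
\item Ergodic case $\alpha<0$. The periodic model was studied in \cite{DFK} for Brownian noise, and in \cite{DFW,BEV} for fBm with $H>\frac12$.

\item Non-ergodic case, least squares. For fBm with $H\ge\frac12$ and bounded $\phi_i$, Belfadli, Es-Sebaiy and Farah \cite{BEF} proved that the least squares estimator (LSE) is strongly consistent and that $(e^{\alpha n}(\hat\alpha_n-\alpha),n^{1-H}(\hat\mu_n-\mu))$ converges in law. For $H>\frac12$ the limiting covariance of the second component has rank at most one. Shevchenko and Woerner \cite{SW} also obtained these results for $H>\frac12$, together with the rate $\sqrt n$ for $\mu_i$ when $\int_0^1\phi_i=0$. Other Gaussian noises are treated in \cite{EEO} for $L=0$ and in \cite{EE} for constant $L$.

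\item Non-ergodic case, maximum likelihood. For fBm with known $H$, the limit law was found by Tanaka \cite{Tan} for $L=0$, and in \cite{TXY,LR} for constant $L$.
\end{itemize}

We know of no published efficient estimator for \eqref{model} with an unknown noise spectrum, even when $L=0$. Our main purpose is to construct one. The estimator $\tilde\theta_n$ defined in \eqref{alphatilde} and \eqref{mutilde} depends only on the observed path and on $\phi$. For each $f$ satisfying (A), it is strongly consistent (Theorem \ref{th-cons}). Its limit law is nondegenerate and can be normalized from the data (Theorem \ref{th-main}). No estimator has a smaller local asymptotic minimax risk, even among those that use $f$ (Theorem \ref{th-eff}). The last two results require a condition on $\phi$ that holds for all functions of bounded variation, and without which the model is singular.

We also extend the theorems of \cite{BEF,SW} on the LSE to all noises satisfying (A), with a limit that is nondegenerate in every direction (Theorem \ref{th-lse}). Corollary \ref{cor} compares the two estimators. For example, take $p=1$, let $\phi_1=\sqrt2\,\one_{[0,1/2)}$ on $[0,1)$, and let $G$ be an fBm with $H=0.9$. Then the LSE of $\mu$ has rate $n^{0.1}$, and ours has rate $\sqrt n$.

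Several ideas come from regression with stationary errors. The spectral comparison of least squares with the best linear estimator is due to Grenander \cite{Gre}, and under long memory to Adenstedt \cite{Ade} and Yajima \cite{Yaj}. Weighting by an estimated spectrum goes back to Hannan \cite{Han}, and Dahlhaus \cite{Dah} used estimated weights for a long-memory mean. For explosive autoregression with independent errors, adaptation to the error density was studied by Koul and Pflug \cite{KP}.

Section 2 defines the estimators and gives their almost sure expansions. Consistency, limit laws and efficiency are proved in Sections 3, 4 and 5. The Appendix states the classical results that we use. The letters $c,C$ stand for positive constants that may depend on $f,\phi,\theta,x_0$ but not on $n$.

\section{The estimators and their almost sure expansions}

Let $\B$ be the space of integrable functions $g$ on $\R$ with finite total variation $\TV(g)$, and let $\B_T$ consist of those that vanish outside $[0,T]$. Integrals of $g\in\B_T$ against $G$ or $X$ are defined pathwise, by parts. We write $\tau_sg:=g(\cdot-s)$.

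Both $w=f$ and $w=1/f$ satisfy $\int w(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$, and $|\F g(\lambda)|\le\min(\|g\|_{L^1},\TV(g)/|\lambda|)$. With Plancherel's identity, this gives, for $g\in\B$ and $u\in L^2(\R)$,
\begin{equation}\label{bv}
\|g\|_w\le C\big(\|g\|_{L^1}+\TV(g)\big),\qquad \Big|\int ug\Big|\le\|u\|_{1/f}\|g\|_f .
\end{equation}
By dominated convergence, $L^1$ convergence with bounded variations implies convergence for $\|\cdot\|_w$. Hence every $g\in\B_T$ is a limit, for this norm, of its local averages on fine grids, and also of functions in $C_c^\infty(0,T)$. All of this applies to $f_H$ as well.

Put $e_k(t):=e^{2\pi ikt}$ and
\[
m:=\int_0^1\phi(t)dt,\qquad \psi:=\phi-m,\qquad c_k:=\int_0^1\phi(t)e_{-k}(t)dt .
\]
Parseval's identity gives $\sum_{k\ne0}\bar c_kc_k^\top=\Id-mm^\top$. Thus $|m|\le1$, with equality exactly when $1$ is in the span of the $\phi_i$. The range $F$ of $\Id-mm^\top$ is $\R^p$ if $|m|<1$, and $m^\perp$ otherwise. It contains almost all values of $\psi$, and the real and imaginary parts of $c_k$ for $k\neq0$. Some statements need one of the conditions
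\[
(\mathrm B_+)\quad\sum_{k\ne0}|c_k|^2f(2\pi k)<\infty,\qquad\qquad(\mathrm B_-)\quad\sum_{k\ne0}\frac{|c_k|^2}{f(2\pi k)}<\infty .
\]
The first is automatic if $h\ge\frac12$, and the second if $h\le\frac12$. Both hold if $\phi$ has bounded variation on $[0,1]$.

The limits involve the arithmetic and geometric means of $f$ under the Cauchy law $\pi_\alpha(d\lambda):=\frac{\alpha\,d\lambda}{\pi(\alpha^2+\lambda^2)}$, and one more constant:
\[
\fa:=\int f\,d\pi_\alpha,\qquad \fg:=\exp\int\log f\,d\pi_\alpha,\qquad
\lambda_H:=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)} .
\]

\paragraph{The least squares estimator.} As in \cite{BEF,SW}, let $\hat\theta_n=(\hat\mu_n,\hat\alpha_n):=Q_n^{-1}P_n$, where $Q_n$ is the Gram matrix of $(\phi,X)$ in $L^2([0,n])$ and
\[
P_n:=\Big(\int_0^n\phi\,dX,\ \tfrac12(X_n^2-x_0^2)-\kappa_n\Big).
\]
Here $\kappa_n=O(n)$ is any deterministic sequence. The Young integral corresponds to $\kappa_n=0$, and the It\^o integral for Brownian noise to $\kappa_n=n/2$. We consider the LSE under $(\mathrm B_+)$, which makes $G(\phi\one_{[0,n]})$ a well-defined Wiener integral by Lemma \ref{lem-spec}.

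\paragraph{The adaptive estimator.} Let $K:=\lceil\log n\rceil$, $T_1:=\lceil n^{1/3}\rceil$ and $T_2:=\lceil n^{2/3}\rceil$. We start from a rough estimator of $\alpha$ and its residuals,
\[
\bar\alpha_n:=\frac{X_n-X_{n-1}}{\int_{n-1}^nX_tdt},\qquad R_n(g):=\int g\,dX-\bar\alpha_n\int g(t)X_tdt .
\]
For an integer $1\le T\le T_2$ and $g\in\B_T$, let $M_T(g)$ and $V_T(g)$ be the empirical mean and the empirical variance of the numbers
\[
R_n(\tau_{jT}g),\qquad 0\le j<N:=\lfloor n/(2T)\rfloor .
\]
For complex $g$ we add the variances of the real and imaginary parts. Let $\mathcal S(T,d)\subset\B_T$ be the space of step functions with $d$ steps of length $T/d$.

\emph{Step 1: the parameter $\alpha$.} Let $\tilde g$ minimize $V_K(g)$ over $g\in\mathcal S(K,K^2)$ under the constraint $\int g(t)e^{\bar\alpha_n(t-K)}dt=1$, and let $\tilde\gamma$ be the minimum. Set
\begin{equation}\label{alphatilde}
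\tilde\alpha_n:=\frac{\int\tau_{n-K}\tilde g\,dX-M_K(\tilde g)}{\int\tau_{n-K}\tilde g(t)X_tdt}.
\end{equation}

\emph{Step 2: the mean of $L$.} For $i=1,2$, let $\tilde v_i$ be the minimum of $V_{T_i}(\chi(\cdot/T_i))$ over $\chi\in\mathcal S(1,K)$ with $\int\chi=1$. Let $\tilde\chi$ be the minimizer for $i=1$. We carry the weight and the variance over to the scale $n$ by setting
\[
z_0:=n^{-1}R_n(\tilde\chi(\cdot/n)),\qquad \tilde v:=\tilde v_2^{\,2}/\tilde v_1 .
\]

\emph{Step 3: the harmonics of $L$.} For $0<|k|\le K$, set
\[
z_k:=n^{-1}R_n(e_{-k}\one_{[0,n]}),\qquad \tilde f_k:=K^{-1}V_K(e_k\one_{[0,K]}).
\]

\emph{Step 4: the parameter $\mu$.} Let $\tilde\mu_n$ minimize, over $a\in\R^p$,
\begin{equation}\label{crit}
D_n(a):=\frac{n^2}{\tilde v}(z_0-m^\top a)^2+n\sum_{0<|k|\le K}\frac{|z_k-c_k^\top a|^2}{\tilde f_k}.
\end{equation}
Explicitly,
\begin{equation}\label{mutilde}
\tilde\mu_n=\tilde I_n^{-1}\Big(\frac{n^2}{\tilde v}mz_0+n\sum_{0<|k|\le K}\frac{\bar c_kz_k}{\tilde f_k}\Big),\qquad
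\tilde I_n:=\frac{n^2}{\tilde v}mm^\top+n\sum_{0<|k|\le K}\frac{\bar c_kc_k^\top}{\tilde f_k}.
\end{equation}

We write $\tilde\theta_n:=(\tilde\mu_n,\tilde\alpha_n)$. Each minimization amounts to solving a linear system. A quantity that is not well defined is set to zero; the proofs show that, almost surely, this occurs for only finitely many $n$.

\medskip
We call a sequence \emph{tame} if it is almost surely $O((\log n)^c)$ for some $c$, and \emph{negligible} if it is almost surely $O(n^{-c})$ for some $c>0$. The product of a tame and a negligible sequence is negligible. Lemma \ref{lem-bc} in the Appendix gives the two criteria that we use.

\begin{lemma}\label{lem-spec}
(i) For each $\eta>0$ there is $C_\eta$ such that, for $\chi\in\B_1$ and $T\ge1$,
\[
\big|T^{-2H}\|\chi(\cdot/T)\|_f^2-\sigma^2\|\chi\|_{f_H}^2\big|\le\eta\|\chi\|_{f_H}^2+C_\eta T^{-2H}\TV(\chi)^2 .
\]
(ii) Let $w\in\{f,1/f\}$, and let $q=\sum_{k\ne0}q_ke_k$ be locally square integrable with $|q|_w^2:=\sum_{k\ne0}|q_k|^2w(2\pi k)<\infty$. Then $\|q\one_{[0,n]}\|_w^2\le Cn|q|_w^2$, with $C$ independent of $q$. Moreover, in the sense of weak convergence of finite measures,
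\[
\frac1{2\pi n}|\F(q\one_{[0,n]})|^2w\,d\lambda\longrightarrow\sum_{k\ne0}|q_k|^2w(2\pi k)\,\delta_{2\pi k}.
\]
\end{lemma}

\begin{proof}
(i) We have $\|\chi(\cdot/T)\|_{f_H}=T^H\|\chi\|_{f_H}$. On a neighborhood of zero, $|f-\sigma^2f_H|\le\eta f_H$. Outside it, we bound the Fourier transform of $\chi(\cdot/T)$ by $\TV(\chi)/|\lambda|$.

(ii) For $|\lambda|\ge\pi$ we have $w(\lambda)\asymp|\lambda|^{2s}$, with $s=\pm(\frac12-h)\in(-\frac12,\frac12)$. Let $g:=q\one_{[0,1]}$. By \eqref{sobolev}, the functions $g$, $tg$ and $t^2g$ have $W^{s,2}(\R)$ norms at most $C|q|_w$. On an interval $A$ of length $2\pi$, every smooth $u$ satisfies $\sup_A|u|^2\le C\int_A(|u|^2+|u'|^2)$. Applying this to $\F g$ and to its derivative, and using $\F g(0)=0$, we get
\[
\sum_{k\ne0}\sup_{|x|\le\pi}(|\F g|^2w)(x+2\pi k)\le C|q|_w^2,\qquad |\F g(x)|\le C|x|\,|q|_w\quad(|x|\le\pi).
\]
Let $\omega$ be bounded and continuous. Since $x^2w(x)\to0$ at zero, the function $\Phi(x):=\sum_{k\in\Z}(\omega|\F g|^2w)(x+2\pi k)$ is continuous on $[-\pi,\pi]$ and bounded by $C\|\omega\|_\infty|q|_w^2$. Its value at zero is $\sum_{k\neq0}|q_k|^2(\omega w)(2\pi k)$. Finally $q\one_{[0,n]}=\sum_{j<n}\tau_jg$ almost everywhere, so
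\[
\frac1{2\pi n}\int\omega|\F(q\one_{[0,n]})|^2w\,d\lambda=\frac1{2\pi n}\int_{-\pi}^\pi\Big|\sum_{j<n}e^{ijx}\Big|^2\Phi(x)dx .
\]
This is a Fej\'er mean of $\Phi$ at zero, and both claims follow.
\end{proof}

Define $\varrho_n(t):=e^{\alpha(t-n)}\one_{[0,n]}(t)$ and $Y_n(t):=\int_t^ne^{\alpha(t-s)}(L(s)ds+dG_s)$. Solving \eqref{model} backwards from time $n$ gives
\begin{equation}\label{back}
X_t=X_n\varrho_n(t)-Y_n(t),\qquad 0\le t\le n .
\end{equation}

\begin{lemma}\label{lem-path}
Almost surely, as $t\to\infty$,
\[
e^{-\alpha t}X_t\longrightarrow\xi:=x_0+\int_0^\infty e^{-\alpha s}(L(s)ds+dG_s)\ne0 .
\]
Moreover $EY_n(t)^2\le C$, and $Y_n(0)^2+\int_0^nY_n^2=O(n^3)$ almost surely. The sequences $e^{\alpha n}(\bar\alpha_n-\alpha)$ and $|\bar\alpha_n-\alpha|\int_0^n|X_t|dt$ are tame.
\end{lemma}

\begin{proof}
Stationarity of the increments gives $E\sup_{[0,n]}|G|\le Cn$, so $\sum_ne^{-\alpha n}\sup_{[0,n]}|G|$ is almost surely finite. The convergence follows by integration by parts, and $\xi$ is Gaussian with positive variance. The bound on $EY_n(t)^2$ follows from \eqref{bv} and the periodicity of $L$. Markov's inequality and the Borel-Cantelli lemma then give the $O(n^3)$ bound. Finally,
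\[
(\bar\alpha_n-\alpha)\int_{n-1}^nX_tdt=\int_0^1L(t)dt+G_n-G_{n-1}
\]
is tame, while $e^{-\alpha n}\int_{n-1}^nX_tdt\to\xi(1-e^{-\alpha})/\alpha$ and $\int_0^n|X_t|dt=O(e^{\alpha n})$.
\end{proof}

\begin{lemma}\label{lem-lse}
Assume $(\mathrm B_+)$. Then $n(\hat\mu_n-\mu)-G(\phi\one_{[0,n]})$ is tame, and $X_n(\hat\alpha_n-\alpha)-2\alpha G(\varrho_n)$ is negligible. Also, $G(\varrho_n)$ is tame and $n^{-1}G(\phi\one_{[0,n]})$ is negligible.
\end{lemma}

\begin{proof}
The last sentence follows from \eqref{bv} and Lemmas \ref{lem-spec} and \ref{lem-bc}. The first $p$ coordinates of $P_n-Q_n\theta$ form the vector $G(\phi\one_{[0,n]})$. The last one is $\frac12(X_n^2-x_0^2)-\kappa_n-\int_0^nLX-\alpha\int_0^nX^2$. We insert \eqref{back} and use $e^{-\alpha n}X_n=x_0+Y_n(0)$, $2\alpha\int\varrho_n^2=1-e^{-2\alpha n}$ and, by Fubini's theorem,
\[
2\alpha\int_0^n\varrho_nY_n=\int\varrho_nL+G(\varrho_n)-e^{-\alpha n}Y_n(0).
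\]
The last coordinate becomes
\[
X_nG(\varrho_n)-\tfrac12Y_n(0)^2-\alpha\int_0^nY_n^2+\int_0^nLY_n-\kappa_n .
\]
Divide the last equation of $Q_n(\hat\theta_n-\theta)=P_n-Q_n\theta$ by $X_n$. By \eqref{back} and Lemma \ref{lem-path}, almost surely,
\[
\left[\begin{pmatrix}n\Id&b_n\\ b_n^\top&\frac1{2\alpha}\end{pmatrix}+O(e^{-\alpha n/2})\right]
\begin{pmatrix}\hat\mu_n-\mu\\ X_n(\hat\alpha_n-\alpha)\end{pmatrix}
=\begin{pmatrix}G(\phi\one_{[0,n]})\\ G(\varrho_n)\end{pmatrix}+O(e^{-\alpha n/2}),
\]
where $b_n:=\int\varrho_n\phi$ is bounded. The deterministic matrix has a bounded inverse for large $n$, so dropping the error terms changes the solution by $O(ne^{-\alpha n/2})$. The last coordinate of the remaining solution is
\[
\frac{G(\varrho_n)-n^{-1}b_n^\top G(\phi\one_{[0,n]})}{\frac1{2\alpha}-n^{-1}|b_n|^2}.
\]
This proves the claim on $\hat\alpha_n$. The first block of equations gives the claim on $\hat\mu_n$.
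\end{proof}

The next lemma shows that the first half of the path reveals the covariance of the noise.

\begin{lemma}\label{lem-emp}
For each $n$, take an integer $1\le T\le T_2$ and at most $n$ deterministic functions $g\in\B_T$ with $\TV(g)\le CK^c$. Then the maxima over these functions of
\[
T^{-H}\Big|M_T(g)-\int gL\Big|\qquad\text{and}\qquad T^{-2H}\big|V_T(g)-\|g\|_f^2\big|
\]
are negligible.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\TV(g)\le1$. Since $T$ is an integer,
\[
R_n(\tau_{jT}g)=\int gL+G(\tau_{jT}g)-(\bar\alpha_n-\alpha)\int\tau_{jT}g(t)X_tdt .
\]
The supports lie in $[0,n/2]$. By Lemma \ref{lem-path}, the last term is almost surely $O(e^{-\alpha n/3})$, uniformly in $j$ and $g$. It changes the empirical mean and standard deviation by at most that amount, so we discard it.

The stationary sequence $\zeta_j:=T^{-H}G(\tau_{jT}g)$ satisfies $E\zeta_j\zeta_0=\frac1{2\pi}\int_{-\pi}^\pi e^{ijx}s(x)dx$, with
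\[
s(x)=T^{-1-2H}\sum_{y\in x+2\pi\Z}(|\F g|^2f)(y/T).
\]
We have $|\F g(y/T)|^2\le T^2\min(1,y^{-2})$. A term with $|y|\le\pi T$ therefore contributes at most $C\min(1,y^{-2})|y|^{1-2H}$. Any other term contributes at most $CT^{2h-2H}|y|^{-1-2h}$, and these add up to at most $CT^{-2H}$. Hence $s(x)\le C(1+|x|^{1-2H})$.

Let $\Gamma$ be the covariance matrix of $(\zeta_j)_{j<N}$. In the spectral formula for $a^\top\Gamma a$, use $|\sum a_je^{ijx}|^2\le N|a|^2$ for $|x|\le1/N$, and Parseval's identity elsewhere. This gives $\|\Gamma\|\le CN^\beta$, with $\beta:=\max(2H-1,0)<1$. Consequently,
\[
E\Big(\frac1N\sum_{j<N}\zeta_j\Big)^2\le CN^{\beta-1},\qquad
\mathrm{Var}\Big(\frac1N\sum_{j<N}\zeta_j^2\Big)=\frac{2\,\mathrm{tr}\,\Gamma^2}{N^2}\le\frac{2\|\Gamma\|E\zeta_0^2}{N}\le CN^{\beta-1}.
\]
Since $N\ge cn^{1/3}$ for large $n$, Lemma \ref{lem-bc} applies.
\end{proof}

Let $g_n$, $\chi_n$, $v_i$ and $f_{k,n}$ be the deterministic versions of $\tilde g$, $\tilde\chi$, $\tilde v_i$ and $\tilde f_k$. They are obtained by replacing $V_T$ with $\|\cdot\|_f^2$ and $\bar\alpha_n$ with $\alpha$.

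\begin{lemma}\label{lem-weights}
The sequences $\TV(g_n)$ and $\TV(\chi_n)$ are tame, and
\begin{equation}\label{norms}
\|g_n\|_f^2\longrightarrow2\alpha\fg,\qquad n^{-2H}\|\chi_n(\cdot/n)\|_f^2\longrightarrow\sigma^2\lambda_H .
\end{equation}
For each $k\ne0$, with $c$ independent of $k$,
\begin{equation}\label{fk}
f_{k,n}\ge cf(2\pi k),\qquad f_{k,n}\longrightarrow f(2\pi k).
\end{equation}
The sequences $\|\tilde g-g_n\|_\infty$, $\|\tilde\chi-\chi_n\|_\infty$ and $\max_{0<|k|\le K}|\tilde f_k/f_{k,n}-1|$ are negligible. Almost surely,
\begin{equation}\label{vtilde}
\tilde\gamma\longrightarrow2\alpha\fg,\qquad n^{-2H}\tilde v\longrightarrow\sigma^2\lambda_H .
\end{equation}
\end{lemma}

\begin{proof}
Identify a step function with the vector $a$ of its values. The two inequalities in \eqref{bv}, the second with $u=g$, show that for large $n$
\[
K^{-c}|a|^2\le\|g\|_f^2\le K^c|a|^2,\qquad g\in\mathcal S(K,K^2).
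\]
The same bounds hold for $\|\chi\|_{f_H}^2$ on $\mathcal S(1,K)$. Lemma \ref{lem-spec}(i) then gives
\begin{equation}\label{unif}
T^{-2H}\|\chi(\cdot/T)\|_f^2=(1+o(1))\,\sigma^2\|\chi\|_{f_H}^2,\qquad T\in\{T_1,T_2,n\},
\end{equation}
uniformly on $\mathcal S(1,K)$. By \eqref{nvv} and approximation by local averages, the minimum of $\|\chi\|_{f_H}^2$ over $\chi\in\mathcal S(1,K)$ with $\int\chi=1$ tends to $\lambda_H$. Hence $v_i\sim\sigma^2\lambda_HT_i^{2H}$ and $\|\chi_n\|^2_{f_H}\to\lambda_H$. Taking $T=n$ in \eqref{unif} gives the second limit in \eqref{norms}. The first follows from \eqref{szego} by the same approximation, after the reflection $t\mapsto K-t$, which preserves $\|\cdot\|_f$.

Next,
\[
f_{k,n}=\frac{2}{\pi K}\int_\R\frac{\sin^2(Kx/2)}{x^2}f(2\pi k+x)dx .
\]
Restricting the integral to $|x|\le1/K$ gives the lower bound in \eqref{fk}. The limit follows from Lemma \ref{lem-spec}(ii). Since $1/f(2\pi k)\le CK$ for $0<|k|\le K$, Lemma \ref{lem-emp} gives the claim on $\tilde f_k$.

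After division by $T^{2H}$, each of the three deterministic problems consists in minimizing $a^\top\Gamma a$ under a constraint $b^\top a=1$. The minimizer is $\Gamma^{-1}b/(b^\top\Gamma^{-1}b)$ and the minimum is $1/(b^\top\Gamma^{-1}b)$. The dimension and the quantities $\|\Gamma\|$, $\|\Gamma^{-1}\|$, $|b|$ and $1/|b|$ are tame, so the minimizers are tame. In the empirical problems, $\Gamma$ is changed by a negligible matrix, by Lemma \ref{lem-emp} and polarization. The vector $b$ is changed by a negligible vector, by Lemma \ref{lem-path}. The minimizers and the minima therefore change by negligible amounts. As $T_2^2/T_1\sim n$, this also proves \eqref{vtilde}.
\end{proof}

\begin{lemma}\label{lem-exp}
The following differences are negligible, and the Gaussian terms in them are tame, uniformly in $0<|k|\le K$:
\begin{gather*}
X_n(\tilde\alpha_n-\alpha)-G(\tau_{n-K}g_n),\\
n^{1-H}(z_0-m^\top\mu)-n^{-H}G(\chi_n(\cdot/n)),\\
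\sqrt n\,(z_k-c_k^\top\mu)-n^{-1/2}G(e_{-k}\one_{[0,n]}).
\end{gather*}
\end{lemma}

\begin{proof}
The Gaussian terms have tame variances, by \eqref{norms} and Lemma \ref{lem-spec}(ii). Since $n-K$ is an integer, \eqref{model} and \eqref{alphatilde} give
\[
(\tilde\alpha_n-\alpha)\int\tau_{n-K}\tilde g(t)X_tdt=G(\tau_{n-K}\tilde g)+\int\tilde gL-M_K(\tilde g).
\]
Expand $\tilde g$ along the indicators of its $K^2$ steps. The corresponding increments of $G$ are uniformly tame. By Lemmas \ref{lem-emp} and \ref{lem-weights}, the right side is $G(\tau_{n-K}g_n)$ up to a negligible term. By \eqref{back}, Lemma \ref{lem-path} and the constraint on $\tilde g$, the integral on the left, divided by $X_n$, is $1$ up to a negligible term. This settles the first difference.

For the second,
\[
n(z_0-m^\top\mu)=G(\tilde\chi(\cdot/n))+\int_0^n\tilde\chi(t/n)\mu^\top\psi(t)dt-(\bar\alpha_n-\alpha)\int_0^n\tilde\chi(t/n)X_tdt .
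\]
The middle term is $O(\TV(\tilde\chi))$, because $\psi$ has a bounded primitive. The last term is tame by Lemma \ref{lem-path}. Both become negligible after division by $n^H$. The increments of $n^{-H}G$ over the $K$ steps are uniformly tame, so $\tilde\chi$ can be replaced by $\chi_n$.

For the third, $n(z_k-c_k^\top\mu)=G(e_{-k}\one_{[0,n]})-(\bar\alpha_n-\alpha)\int_0^ne_{-k}(t)X_tdt$, and we use Lemma \ref{lem-path} again.
\end{proof}

\section{Strong consistency}

The first part of the next theorem needs neither $(\mathrm B_+)$ nor $(\mathrm B_-)$.

\begin{theorem}\label{th-cons}
Assume (A). Then $\tilde\theta_n\to\theta$ almost surely. More precisely, for some $c$, almost surely,
\[
e^{\alpha n}|\tilde\alpha_n-\alpha|+n^{1-H}|m^\top(\tilde\mu_n-\mu)|+\sqrt n\,\big|(\Id-mm^\top)^{1/2}(\tilde\mu_n-\mu)\big|=O((\log n)^c).
\]
Under $(\mathrm B_+)$, we also have $\hat\theta_n\to\theta$ almost surely.
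\end{theorem}

\begin{proof}
The claims on $\tilde\alpha_n$ and $\hat\theta_n$ follow from Lemmas \ref{lem-path}, \ref{lem-lse} and \ref{lem-exp}. Since $F$ is finite dimensional, there is $j$ such that $\sum_{0<|k|\le j}\bar c_kc_k^\top\ge\frac12(\Id-mm^\top)$ as quadratic forms. By Lemma \ref{lem-weights}, almost surely for large $n$,
\[
\tilde I_n\ge c\big(n^{2-2H}mm^\top+n(\Id-mm^\top)\big)>0 .
\]
The quadratic function \eqref{crit} is nonnegative and minimal at $\tilde\mu_n$, so
\[
(\tilde\mu_n-\mu)^\top\tilde I_n(\tilde\mu_n-\mu)=D_n(\mu)-D_n(\tilde\mu_n)\le D_n(\mu).
\]
The right side is tame by Lemmas \ref{lem-weights} and \ref{lem-exp}.
\end{proof}

\section{Asymptotic distribution}

We first show that the Gaussian terms in our expansions are asymptotically independent. We then identify them with the scores of the model with known noise.

\begin{lemma}\label{lem-orth}
Consider the four sequences
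\[
u^1_n:=n^{-H}\chi^{(n)}(\cdot/n),\qquad u_n^2:=n^{-1/2}q\one_{[0,n]},\qquad u_n^3:=g(n-\cdot),\qquad u_n^4:=g_* .
\]
Here $g,g_*\in\B$, the function $q$ is as in Lemma \ref{lem-spec}(ii) with $w=f$, and $\chi^{(n)}\in\B_1$ satisfies $\TV(\chi^{(n)})=o(n^H)$ and $\sup_n\|u_n^1\|_f<\infty$. Then $\langle u_n^i,u_n^j\rangle_f\to0$ for $i\ne j$.
\end{lemma}

\begin{proof}
The measures $\nu_n^i:=|\F u_n^i|^2f\,d\lambda$ have bounded masses. For any Borel set $A$, the Cauchy-Schwarz inequality gives
\[
|\langle u_n^i,u_n^j\rangle_f|\le C\nu_n^i(A^c)^{1/2}+C\nu_n^j(A)^{1/2}.
\]
For $i=1<j$ take $A=(-\eta,\eta)$, and for $i=2<j$ take $A=2\pi\Z+(-\eta,\eta)$. In both cases $\nu_n^i(A^c)\to0$, by the bound on the variation or by Lemma \ref{lem-spec}(ii). Also $\limsup_n\nu_n^j(A)\to0$ as $\eta\to0$. For $j=2$ this follows from Lemma \ref{lem-spec}(ii). For $j=3,4$ it holds because $\nu_n^j$ is absolutely continuous and does not depend on $n$. The pair $(3,4)$ is covered by the Riemann-Lebesgue lemma.
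\end{proof}

For $u\in L^2([0,n])$, put $\|u\|_{*,n}:=\sup\{\int ug:\ g\in\B_n,\ \|g\|_f\le1\}$. When this is finite, there is a unique $\delta_n(u)$ in the closed linear span of $\{G_t,\,t\le n\}$ such that $E[\delta_n(u)G(g)]=\int ug$ for all $g\in\B_n$. Its variance is $\|u\|_{*,n}^2$, and so
\begin{equation}\label{dist}
E\big(\delta_n(u)-G(g)\big)^2=\|u\|_{*,n}^2-2\int ug+\|g\|_f^2 .
\end{equation}
Under $(\mathrm B_+)$ and $(\mathrm B_-)$ respectively, define
\begin{align*}
\Sigma&:=\sum_{k\ne0}f(2\pi k)\,\bar c_kc_k^\top,& C_n&:=\sigma^2n^{2H-2}mm^\top+n^{-1}\Sigma,\\
\I&:=\sum_{k\ne0}\frac{\bar c_kc_k^\top}{f(2\pi k)},& I_n&:=\frac{n^{2-2H}}{\sigma^2\lambda_H}mm^\top+n\I .
\end{align*}
The real symmetric matrices $\Sigma$ and $\I$ have range $F$, so $C_n$ and $I_n$ are positive definite. For a positive definite matrix $A$, the inequality $aa^\top\le A$ implies $|A^{-1/2}a|\le1$. Hence, for unit vectors $a\in F$,
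\begin{equation}\label{matrix}
\begin{aligned}
|I_n^{-1/2}m|&\le Cn^{H-1},&\qquad|I_n^{-1/2}a|&\le Cn^{-1/2},\\
|C_n^{-1/2}m|&\le Cn^{1-H},&\qquad|C_n^{-1/2}a|&\le Cn^{1/2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-score}
Assume $(\mathrm B_-)$. In $L^2(\Omega)$,
\begin{align}
n^{-H}G(\chi_n(\cdot/n))-\sigma^2\lambda_Hn^{H-1}\delta_n(1)&\longrightarrow0,\label{s1}\\
n^{-1/2}\Big(\sum_{0<|k|\le K}\frac{\bar c_k}{f_{k,n}}G(e_{-k}\one_{[0,n]})-\delta_n(\psi)\Big)&\longrightarrow0,\label{s2}\\
G(\tau_{n-K}g_n)-2\alpha\fg\,\delta_n(\varrho_n)&\longrightarrow0.\label{s3}
\end{align}
Moreover, the covariance matrix of the Gaussian vector $(I_n^{-1/2}\delta_n(\phi),\delta_n(\varrho_n),\xi)$ tends to $\mathrm{diag}(\Id,(2\alpha\fg)^{-1},\mathrm{Var}\,\xi)$. The assertions that involve neither $\phi$ nor $\psi$ hold without $(\mathrm B_-)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $\omega:=\ell^{-1}\one_{[0,\ell]}$. We have $|\F\omega(\lambda)|^2\le\min(1,4/(\ell\lambda)^2)$, and $f_H/f=O(\lambda^2)$ away from zero. So we can choose $\ell$ such that $\sigma^2|\F\omega|^2f_H\le(1+\eta)f$ everywhere. If $g\in\B_n$, then $g*\omega\in\B_{n+\ell}$ has the same integral as $g$. By \eqref{nvv} and scaling,
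\[
\Big(\int g\Big)^2\le\frac{(n+\ell)^{2-2H}}{\lambda_H}\|g*\omega\|_{f_H}^2\le(1+\eta)\frac{(n+\ell)^{2-2H}}{\sigma^2\lambda_H}\|g\|_f^2 .
\]
Thus $\limsup n^{2H-2}\|1\|_{*,n}^2\le(\sigma^2\lambda_H)^{-1}$. Apply \eqref{dist} with $u=\sigma^2\lambda_Hn^{H-1}$ and $g=n^{-H}\chi_n(\cdot/n)$. By \eqref{norms}, the upper limit of the right side is at most $\sigma^2\lambda_H(1-2+1)=0$. This proves \eqref{s1}.

By \eqref{szego} and reflection, $\|\varrho_n\|_{*,n}^2\le(2\alpha\fg)^{-1}$. Since $\int\varrho_n\,\tau_{n-K}g_n=1$, the same argument proves \eqref{s3}.

For \eqref{s2}, fix $a\in\R^p$, let $q:=a^\top\psi$, and put
\[
q^{(n)}:=\sum_{0<|k|\le K}\frac{q_ke_k}{f_{k,n}},\qquad q^{[j]}:=\sum_{0<|k|\le j}\frac{q_ke_k}{f(2\pi k)} .
\]
The scalar product of $a$ with the sum in \eqref{s2} is $G(q^{(n)}\one_{[0,n]})$. By \eqref{fk} and Lemma \ref{lem-spec}(ii),
\begin{equation}\label{tail}
\limsup_nn^{-1}\|(q^{(n)}-q^{[j]})\one_{[0,n]}\|_f^2\le C\sum_{|k|>j}\frac{|q_k|^2}{f(2\pi k)},
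\end{equation}
which tends to zero as $j\to\infty$. Hence $n^{-1}\|q^{(n)}\one_{[0,n]}\|_f^2\to a^\top\I a$. Dominated convergence gives $n^{-1}\int_0^nqq^{(n)}\to a^\top\I a$. By \eqref{bv} and Lemma \ref{lem-spec}(ii), $n^{-1}\|q\|_{*,n}^2\le n^{-1}\|q\one_{[0,n]}\|_{1/f}^2\to a^\top\I a$. Now \eqref{dist} proves \eqref{s2}.

It follows that $n^{H-1}\delta_n(1)$, $n^{-1/2}\delta_n(\psi)$ and $\delta_n(\varrho_n)$ have limiting covariances $(\sigma^2\lambda_H)^{-1}$, $\I$ and $(2\alpha\fg)^{-1}$. To treat the cross covariances we use Lemma \ref{lem-orth}. The integrand in \eqref{s1} is of type $u_n^1$. By \eqref{tail}, the one in \eqref{s2} is approximated arbitrarily well by sequences of type $u_n^2$. The functions $g_n(K-\cdot)$ form a minimizing sequence for the Hilbert norm on the convex set in \eqref{szego}, and hence a Cauchy sequence. So $\tau_{n-K}g_n$ is approximated arbitrarily well by sequences of type $u_n^3$. Finally, $\xi-E\xi=G(g_*)$ with $g_*(t):=e^{-\alpha t}\one_{\{t\ge0\}}$. All cross covariances therefore vanish in the limit.

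To conclude, write $\delta_n(\phi)=m\delta_n(1)+\delta_n(\psi)$, where $\delta_n(\psi)\in F$. By \eqref{matrix}, the maps $(x,y)\mapsto I_n^{-1/2}(n^{1-H}mx+\sqrt n\,y)$ are uniformly bounded on $\R\times F$. They send the covariance $\mathrm{diag}((\sigma^2\lambda_H)^{-1},\I)$ exactly to $\Id$.
\end{proof}

From now on, $N_1\sim\mathcal N(0,1)$, $N_2\sim\mathcal N(0,\Id)$ and $\xi$ are independent.

\begin{theorem}\label{th-lse}
Assume (A) and $(\mathrm B_+)$. Then
\[
\Big(e^{\alpha n}(\hat\alpha_n-\alpha),\ C_n^{-1/2}(\hat\mu_n-\mu)\Big)\law\Big(\frac{\sqrt{2\alpha\fa}\,N_1}{\xi},\ N_2\Big).
\]
\end{theorem}

\begin{proof}
Since $\R^p=\R m+F$, the bounds \eqref{matrix} show that $n^{-1}\|C_n^{-1/2}\|$ is negligible. By Lemmas \ref{lem-path} and \ref{lem-lse}, the left side equals
\[
\Big(2\alpha G(\varrho_n)/\xi,\ n^{-1}C_n^{-1/2}\big(mG_n+G(\psi\one_{[0,n]})\big)\Big)+o_P(1).
\]
With $g_*$ as in the last proof, $\|\varrho_n-g_*(n-\cdot)\|_f\to0$ and $\|g_*\|_f^2=\fa/(2\alpha)$. By Lemmas \ref{lem-spec} and \ref{lem-orth}, the Gaussian vector $(G(\varrho_n),n^{-H}G_n,n^{-1/2}G(\psi\one_{[0,n]}),\xi)$ has limiting covariance $\mathrm{diag}(\fa/(2\alpha),\sigma^2,\Sigma,\mathrm{Var}\,\xi)$. We finish as in the last paragraph of that proof, with $C_n$ in place of $I_n$, and apply the continuous mapping theorem.
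\end{proof}

\begin{remark}
For fBm, $\fa=\Gamma(2H+1)\alpha^{1-2H}$. If $H>\frac12$, then $n^{2-2H}C_n\to mm^\top$, and we recover the limit theorem of \cite{BEF,SW}. If $H=\frac12$, then $nC_n=\Id$. The covariance $mm^\top$, which the arXiv version of \cite{BEF} also states for $H=\frac12$, should be replaced by $\Id$ in that case.
\end{remark}

\begin{theorem}\label{th-main}
Assume (A) and $(\mathrm B_-)$. Then
\begin{equation}\label{main}
\Big(e^{\alpha n}(\tilde\alpha_n-\alpha),\ I_n^{1/2}(\tilde\mu_n-\mu)\Big)\law\Big(\frac{\sqrt{2\alpha\fg}\,N_1}{\xi},\ N_2\Big).
\end{equation}
Moreover,
\begin{equation}\label{pivot}
\tilde\gamma^{-1}X_n^2(\tilde\alpha_n-\alpha)^2+(\tilde\mu_n-\mu)^\top\tilde I_n(\tilde\mu_n-\mu)
\end{equation}
converges in law to the chi-square distribution with $p+1$ degrees of freedom. The convergence of the first component in \eqref{main} holds without $(\mathrm B_-)$.
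\end{theorem}

\begin{proof}
Lemma \ref{lem-exp} and \eqref{s3} give
\begin{equation}\label{linalpha}
X_n(\tilde\alpha_n-\alpha)=2\alpha\fg\,\delta_n(\varrho_n)+o_P(1).
\end{equation}
By Lemma \ref{lem-weights} and dominated convergence, almost surely $\tilde I_n-I_n=o(n^{2-2H})mm^\top+nA_n$, where $A_n\to0$ is symmetric with range in $F$. Hence $I_n^{-1/2}\tilde I_nI_n^{-1/2}\to\Id$ by \eqref{matrix}. Next, by \eqref{mutilde},
\[
\tilde I_n(\tilde\mu_n-\mu)=m\,\frac{n^2}{\tilde v}(z_0-m^\top\mu)+n\sum_{0<|k|\le K}\frac{\bar c_k(z_k-c_k^\top\mu)}{\tilde f_k}.
\]
We apply Lemmas \ref{lem-weights}, \ref{lem-exp} and \ref{lem-score}. The first term is $m(\delta_n(1)+o_P(n^{1-H}))$. The second is $\delta_n(\psi)+o_P(\sqrt n)$, and it belongs to $F$. Using \eqref{matrix} once more, we obtain
\begin{equation}\label{linmu}
I_n^{1/2}(\tilde\mu_n-\mu)=I_n^{-1/2}\delta_n(\phi)+o_P(1).
\end{equation}
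All the claims now follow from \eqref{linalpha}, \eqref{linmu}, Lemma \ref{lem-score}, \eqref{vtilde} and $e^{-\alpha n}X_n\to\xi$.
\end{proof}

The coefficients in \eqref{pivot} are observable, so its sublevel sets are asymptotically exact confidence ellipsoids for $\theta$. Note also that $\tilde\alpha_n$ and $\tilde\gamma$ do not involve $\phi$. The results on $\alpha$ thus hold when $L$ is a completely unknown $1$-periodic, locally square integrable function.

\begin{corollary}\label{cor}
Assume (A), $(\mathrm B_+)$ and $(\mathrm B_-)$.
\begin{itemize}
\item[(i)] The limit law for $\tilde\alpha_n$ is that for $\hat\alpha_n$ scaled by $\sqrt{\fg/\fa}$. This factor is less than $1$ unless $G$ is a multiple of Brownian motion.
\item[(ii)] If $H>\frac12$ and $0<|m|<1$, then
\[
n^{1-H}(\hat\mu_n-\mu)\law\mathcal N(0,\sigma^2mm^\top),\qquad\sqrt n(\tilde\mu_n-\mu)\law\mathcal N(0,\I^{-1}).
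\]
\item[(iii)] If $H<\frac12$ and $0<|m|<1$, then
\[
\sqrt n\,m^\top(\hat\mu_n-\mu)\law\mathcal N(0,m^\top\Sigma m),\qquad n^{1-H}m^\top(\tilde\mu_n-\mu)\law\mathcal N(0,\sigma^2\lambda_H).
\]
\item[(iv)] If $H=\frac12$ or $|m|\in\{0,1\}$, the two estimators have the same rate in every direction.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Jensen's inequality, with equality only for constant $f$. If $|m|<1$, then $\Sigma$ and $\I$ are invertible. In case (ii), $n^{2-2H}C_n\to\sigma^2mm^\top$ and $I_n/n\to\I$. In case (iii), $nC_n\to\Sigma$, and the formula for the inverse of a rank-one update gives
\[
\frac1{m^\top I_n^{-1}m}=\frac{n^{2-2H}}{\sigma^2\lambda_H}+\frac{n}{m^\top\I^{-1}m}.
\]
If $H=\frac12$ or $m=0$, then $nC_n$ and $I_n/n$ are constant. If $|m|=1$, then $C_n$ and $I_n^{-1}$ are block diagonal on $\R m\oplus m^\perp$, with blocks of orders $n^{2H-2}$ and $n^{-1}$.
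\end{proof}

For fBm the factor in (i) is $\sqrt{\sin\pi H}$. It agrees with the one found in \cite{Tan,LR} for maximum likelihood with known $H$ and constant mean.

\section{Asymptotic efficiency}

In this section $f$ is fixed, and competing estimators are allowed to use it. Let $P_\theta^n$ be the law of $(X_t)_{t\le n}$. Put $\mathbf N:=(N_2,N_1)$ and
\[
r_n:=\mathrm{diag}(I_n^{-1/2},e^{-\alpha n}),\qquad J:=\mathrm{diag}\Big(\Id,\frac{\xi^2}{2\alpha\fg}\Big).
\]
The next lemma says that the model is locally asymptotically mixed normal, and that $\tilde\theta_n$ is asymptotically linear in its score.

\begin{lemma}\label{lem-lamn}
Assume $(\mathrm B_-)$. There are random vectors $S_n$ and positive semidefinite random matrices $J_n$ such that, under $P_\theta^n$,
\begin{equation}\label{lamn}
\log\frac{dP^n_{\theta+r_nu}}{dP_\theta^n}=u^\top S_n-\frac12u^\top J_nu,\qquad (S_n,J_n)\law(J^{1/2}\mathbf N,J).
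\end{equation}
Moreover, $J_n\to J$ in probability and $r_n^{-1}(\tilde\theta_n-\theta)=J^{-1}S_n+o_P(1)$.
\end{lemma}

\begin{proof}
\emph{A bound on $Y_n$.} We have $dY_n=\alpha Y_ndt-Ldt-dG$ and $Y_n(n)=0$. Integration by parts gives
\[
(\alpha-i\lambda)\F(Y_n\one_{[0,n]})(\lambda)=\int_0^ne^{-i\lambda t}(L(t)dt+dG_t)-Y_n(0).
\]
Let $b:=\max(1-2h,0)<1$. Cutting $[0,n]$ into unit intervals, we get
\[
E\Big|\int_0^ne^{-i\lambda t}dG_t\Big|^2\le Cn^2\int_\R\frac{f(x)dx}{1+(x+\lambda)^2}\le Cn^2(1+|\lambda|)^b .
\]
The function $(1+|\lambda|)^{b-2}/f(\lambda)$ is integrable by (A). Therefore, by \eqref{bv},
\begin{equation}\label{Ystar}
E\|Y_n\|_{*,n}^2\le E\|Y_n\one_{[0,n]}\|_{1/f}^2\le Cn^2 .
\end{equation}

\emph{The likelihood.} Let $\mathcal K$ be the Cameron-Martin space of $(G_t)_{t\le n}$. A function $y\in L^2([0,n])$ has $\|y\|_{*,n}<\infty$ exactly when $\int_0^\cdot y\in\mathcal K$. In that case the two norms agree, and $\delta_n(y)$ is the divergence of $\int_0^\cdot y$. We keep the notation $\delta_n(y)$ for this divergence when $y$ is random.

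By \eqref{back} and \eqref{Ystar}, $\int_0^\cdot X$ is a square integrable Gaussian element of $\mathcal K$. Its centered part is $\mathcal VG$, where $\mathcal Vy(t):=\int_0^te^{\alpha(t-s)}y(s)ds$. Write $G=\sum_j\zeta_jy_j$, with $(y_j)$ an orthonormal basis of $\mathcal K$ and $\zeta_j$ independent standard normal variables. Then $\mathcal Vy_j=E[\zeta_j\mathcal VG]$, and Bessel's inequality shows that $\mathcal V$ is Hilbert-Schmidt on $\mathcal K$. By Gronwall's lemma, $\mathcal V$ has no nonzero complex eigenvalue. Hence, for every real $s$, the operator $\Id-s\mathcal V$ is invertible and $\det_2(\Id-s\mathcal V)=1$.

We apply \eqref{ramer} to $U:=\int_0^\cdot(r_nu)^\top(\phi(t),X_t)dt$. The process $X$ solves \eqref{model} with parameter $\theta+r_nu$ and noise $G-U$, and $X$ and $G$ generate the same $\sigma$-field on $[0,n]$. This gives the identity in \eqref{lamn}, with $S_n:=r_n(\delta_n(\phi),\delta_n(X))$ and with $J_n$ the Gram matrix of $r_n(\phi,X)$ for $\|\cdot\|_{*,n}$.

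\emph{The limit.} We have $\mathrm{Cov}(X_n,\delta_n(\varrho_n))=\int_0^ne^{\alpha(n-t)}\varrho_n(t)dt=n$. The product rule for the divergence and \eqref{back} give
\[
\delta_n(X)=X_n\delta_n(\varrho_n)-n-\delta_n(Y_n).
\]
Since $Y_n$ is affine in $G$, we have $E\delta_n(Y_n)^2\le2E\|Y_n\|_{*,n}^2\le Cn^2$. Thus
\[
S_n=\big(I_n^{-1/2}\delta_n(\phi),\ \xi\delta_n(\varrho_n)\big)+o_P(1).
\]
Similarly, $\|e^{-\alpha n}X-\xi\varrho_n\|_{*,n}\to0$ in probability. The Gram matrix of $(I_n^{-1/2}\phi,\varrho_n)$ is the covariance matrix of $(I_n^{-1/2}\delta_n(\phi),\delta_n(\varrho_n))$. Lemma \ref{lem-score} therefore gives $J_n\to J$ in probability. It also gives the convergence in \eqref{lamn}, because $\mathrm{sign}(\xi)N_1$ is standard normal and independent of $(\xi,N_2)$. The last claim restates \eqref{linalpha} and \eqref{linmu}.
\end{proof}

\begin{theorem}\label{th-eff}
Assume (A) and $(\mathrm B_-)$. Let $W:\R^{p+1}\to[0,\infty)$ be bounded, continuous and even, with convex sublevel sets. Every sequence of estimators $\theta_n^*$, which may depend on $f$, satisfies
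\begin{equation}\label{minimax}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|u|\le b}E_{\theta+r_nu}W\big(r_n^{-1}(\theta_n^*-\theta)-u\big)\ge EW(J^{-1/2}\mathbf N).
\end{equation}
For $\theta_n^*=\tilde\theta_n$, which does not depend on $f$, the supremum converges to $EW(J^{-1/2}\mathbf N)$ for every $b$.
\end{theorem}

\begin{proof}
The inequality follows from Lemma \ref{lem-lamn} and the minimax theorem recalled in the Appendix. For the second claim, by compactness it suffices to find the limit of the risk along a sequence $u_n\to u$. This risk is
\[
E_\theta\Big[W\big(r_n^{-1}(\tilde\theta_n-\theta)-u_n\big)\exp\big(u_n^\top S_n-\tfrac12u_n^\top J_nu_n\big)\Big].
\]
The exponential factors have mean one, and so does their limit in law. They are therefore uniformly integrable. By Lemma \ref{lem-lamn}, the risk converges to
\[
E\Big[W(J^{-1/2}\mathbf N-u)\exp\big(u^\top J^{1/2}\mathbf N-\tfrac12u^\top Ju\big)\Big].
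\]
Conditioning on $J$ and translating $\mathbf N$ by $J^{1/2}u$ shows that this equals $EW(J^{-1/2}\mathbf N)$.
\end{proof}

\begin{remark}
Condition $(\mathrm B_-)$ is necessary for the laws $P_\theta^n$ to be equivalent. Suppose that it fails for $\phi_i$. Testing $\phi_i$ against $\one_{[0,1]}\sum_{0<|k|\le j}c_{k,i}e_k/f(2\pi k)$ and using Lemma \ref{lem-spec}(ii), we find $\|\phi_i\|_{*,1}=\infty$. By the Cameron-Martin theorem, two parameters that differ only in $\mu_i$ then give singular laws already on $[0,1]$.
\end{remark}

\begin{remark}
Adaptation to $f$ is a feature of the non-ergodic case. For $\alpha<0$ and $L=0$, the stationary solution has spectral density $f(\lambda)/(\alpha^2+\lambda^2)$. It is unchanged if $\alpha$ is replaced by $\alpha'<0$ and $f$ by $f(\lambda)(\alpha'^2+\lambda^2)/(\alpha^2+\lambda^2)$, which again satisfies (A). So $\alpha$ is not identifiable from the stationary solution. Our limits for $\alpha>0$ hold for each fixed $f$, and we do not claim uniformity over the class (A).
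\end{remark}

\section{Appendix}

\begin{lemma}\label{lem-bc}
For each $n$, consider at most $n$ random variables $U_{n,j}$. If they are centered Gaussian with variances at most $C(\log n)^c$, then $\max_j|U_{n,j}|$ is tame. If they are polynomials of degree at most two in a Gaussian vector and $EU_{n,j}^2\le Cn^{-c}$, then $\max_j|U_{n,j}|$ is negligible.
\end{lemma}

\begin{proof}
Use a union bound and the Borel-Cantelli lemma. In the first case, apply the Gaussian tail bound. In the second, apply Markov's inequality with the hypercontractive estimate $\|U_{n,j}\|_{L^r}\le C_r\|U_{n,j}\|_{L^2}$ for large $r$.
\end{proof}

\paragraph{Sobolev spaces.} For $|s|<\frac12$, multiplication by the indicator of an interval is bounded on $W^{s,2}(\R)$; see \cite{Str} for $s\geq0$, and use duality for $s<0$. Multiplication by a function in $C_c^\infty(\R)$ maps the periodic Sobolev space of order $s$ boundedly into $W^{s,2}(\R)$. Hence, for $q=\sum q_ke_k$ and $j=0,1,2$,
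\begin{equation}\label{sobolev}
\|t^jq\one_{[0,1]}\|_{W^{s,2}(\R)}^2\le C\sum_k(1+|k|)^{2s}|q_k|^2 .
\end{equation}

\paragraph{A linear trend in fractional noise.} Let $B^H$ be an fBm, with $0<H<1$. Norros, Valkeila and Virtamo \cite{NVV} exhibit a variable $M$ in the closed linear span of $\{B_t^H,\,t\le1\}$ with $E[MB_t^H]=t$ for $t\le1$ and $EM^2=1/\lambda_H$. By the Cauchy-Schwarz inequality and the density of step integrals in this span,
\begin{equation}\label{nvv}
\inf\Big\{\|\chi\|_{f_H}^2:\ \chi\in\B_1,\ \int\chi=1\Big\}=\lambda_H .
\end{equation}

\paragraph{Szeg\H{o}'s theorem.} Let $w\ge0$ be integrable for the uniform probability on the unit circle. The infimum of $\int|P|^2w$ over polynomials with $P(0)=1$ equals $\exp\int\log w$; see \cite[Chapter 3]{GS}. We use the following form on the half-line.

\begin{lemma}
Under (A),
\begin{equation}\label{szego}
\inf\Big\{\|g\|_f^2:\ g\in\bigcup_{T>0}\B_T,\ \int g(t)e^{-\alpha t}dt=1\Big\}=2\alpha\fg .
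\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto(z-\alpha)/(z+\alpha)$ sends the right half-plane to the unit disc and $\alpha$ to $0$. It sends $\pi_\alpha$, placed on the imaginary axis, to the uniform probability on the circle. Put $\Phi(z):=\frac{z+\alpha}{2\alpha}\int_0^\infty e^{-zt}g(t)dt$. The constraint reads $\Phi(\alpha)=1$, and
\[
\|g\|_f^2=2\alpha\int|\Phi(i\lambda)|^2f(\lambda)\pi_\alpha(d\lambda).
\]
If $g\in C_c^\infty(0,\infty)$, then $\Phi$ becomes holomorphic on the disc and continuous on its closure, and is thus a uniform limit of polynomials. Szeg\H{o}'s theorem gives $\|g\|_f^2\ge2\alpha\fg$, and this extends to $\B_T$ by approximation.

Conversely, since $f$ is even, Szeg\H{o}'s infimum is approached by polynomials with real coefficients. Each of them corresponds to a function $g$ equal to a real polynomial times $e^{-\alpha t}\one_{\{t\ge0\}}$. Its truncations to $[0,T]$ converge to it in $L^1$ and for $\|\cdot\|_f$, which gives the upper bound.
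\end{proof}

\paragraph{Affine transformations of a Gaussian measure.} Let $G$ be a centered Gaussian element of a separable Banach space, with Cameron-Martin space $\mathcal K$ and divergence $\delta$. Let $U=a+\mathcal AG$, where $a\in\mathcal K$ and $\mathcal A$ is the measurable linear extension of a Hilbert-Schmidt operator on $\mathcal K$ with $\Id-\mathcal A$ invertible. Ramer's formula \cite{Ram} (see also \cite[Chapter 3]{UZ}) states that
\begin{equation}\label{ramer}
|{\det}_2(\Id-\mathcal A)|\exp\big(\delta U-\tfrac12\|U\|_{\mathcal K}^2\big)\,dP
\end{equation}
is a probability under which $G-U$ has the law that $G$ has under $P$. Here $\det_2(\Id-\mathcal A)=\prod_j(1-a_j)e^{a_j}$, where the $a_j$ are the nonzero eigenvalues of $\mathcal A$.

\paragraph{The minimax theorem.} Suppose that a sequence of experiments satisfies \eqref{lamn}, where $r_n\to0$ and $J$ is almost surely positive definite and independent of the standard normal vector $\mathbf N$. Then \eqref{minimax} holds for all estimators and all losses $W$ as in Theorem \ref{th-eff}. This is the H\'ajek-Le Cam theorem for mixed normal limits; see \cite{Jeg} and \cite[Section 6.6]{LY}.

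\begin{thebibliography}{99}

\bibitem{Ade} Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. Ann. Statist. 2, 1095--1107.

\bibitem{BEV} Bajja, S., Es-Sebaiy, K. and Viitasaari, L. (2017). Least squares estimator of fractional Ornstein-Uhlenbeck processes with periodic mean. J. Korean Statist. Soc. 46, 608--622.

\bibitem{BEF} Belfadli, R., Es-Sebaiy, K. and Farah, F.-E. (2020). Statistical analysis of the non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean. arXiv:2009.00052.

\bibitem{Dah} Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. Ann. Statist. 23, 1029--1047.

\bibitem{DFK} Dehling, H., Franke, B. and Kott, T. (2010). Drift estimation for a periodic mean reversion process. Stat. Inference Stoch. Process. 13, 175--192.

\bibitem{DFW} Dehling, H., Franke, B. and Woerner, J. H. C. (2015). Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean. arXiv:1509.03163.

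\bibitem{EEO} El Machkouri, M., Es-Sebaiy, K. and Ouknine, Y. (2015). Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes. arXiv:1507.00802.

\bibitem{EE} Es-Sebaiy, K. and Es.Sebaiy, M. (2019). Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. arXiv:1909.06155.

\bibitem{Gre} Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. Ann. Math. Statist. 25, 252--272.

\bibitem{GS} Grenander, U. and Szeg\H{o}, G. (1958). Toeplitz Forms and Their Applications. University of California Press.

\bibitem{Han} Hannan, E. J. (1963). Regression for time series. In: Time Series Analysis (M. Rosenblatt, ed.), Wiley, 17--37.

\bibitem{Jeg} Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. Sankhy\=a Ser. A 45, 66--87.

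\bibitem{KP} Koul, H. L. and Pflug, G. Ch. (1990). Weakly adaptive estimators in explosive autoregression. Ann. Statist. 18, 939--960.

\bibitem{LY} Le Cam, L. and Yang, G. L. (2000). Asymptotics in Statistics: Some Basic Concepts, 2nd ed. Springer.

\bibitem{LR} Lohvinenko, S. and Ralchenko, K. (2019). Maximum likelihood estimation in the non-ergodic fractional Vasicek model. Mod. Stoch. Theory Appl. 6; arXiv:2001.02489.

\bibitem{NVV} Norros, I., Valkeila, E. and Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli 5, 571--587.

\bibitem{Ram} Ramer, R. (1974). On nonlinear transformations of Gaussian measures. J. Funct. Anal. 15, 166--187.

\bibitem{SW} Shevchenko, R. and Woerner, J. H. C. (2019). Inference for fractional Ornstein-Uhlenbeck type processes with periodic mean in the non-ergodic case. arXiv:1903.08033.

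\bibitem{Str} Strichartz, R. S. (1967). Multipliers on fractional Sobolev spaces. J. Math. Mech. 16, 1031--1060.

\bibitem{Tan} Tanaka, K. (2015). Maximum likelihood estimation for the non-ergodic fractional Ornstein-Uhlenbeck process. Stat. Inference Stoch. Process. 18, 315--332.

\bibitem{TXY} Tanaka, K., Xiao, W. and Yu, J. (2020). Maximum likelihood estimation for the fractional Vasicek model. Econometrics 8(3).

\bibitem{UZ} \"Ust\"unel, A. S. and Zakai, M. (2000). Transformation of Measure on Wiener Space. Springer.

\bibitem{Yaj} Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. Ann. Statist. 19, 158--177.

\end{thebibliography}

\end{document}
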